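\documentclass[a4paper,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\seq}[1]{\boldsymbol{#1}}
\newcommand{\pp}{\seq{p}}
\newcommand{\qq}{\seq{q}}
\newcommand{\rr}{\seq{r}}
\newcommand{\tp}{\seq{t}}
\newcommand{\As}{\seq{A}}
\newcommand{\Bs}{\seq{B}}
\newcommand{\Gs}{\seq{G}}
\newcommand{\Hs}{\seq{H}}
\newcommand{\Rs}{\seq{R}}
\newcommand{\Ts}{\seq{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\SUB}{\mathsf{SUBST}}
\newcommand{\sel}{\mathsf{sel}}

\title{Successive Eliminations and Reproductive Solutions in Predicate
Logic:\\ A Short Proof and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Boole's method of successive eliminations and the reproductive solutions of
Schröder and Löwenheim were carried over by Wernhard to first-order logic
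with predicate quantifiers. We give a short, self-contained proof of the four
central statements of that transfer by evaluating solutions in one
interpretation at a time. The reduction to unary problems and the rigorous
solution are proved exactly as published. The other two statements are false
in their published wording, as we show by examples, and are proved with one
amended hypothesis each. For the existence of solutions, the formula class
must permit removing a leading existential predicate quantifier, as the
original proof tacitly assumes. For the composition of reproductive
solutions, no symbol may be both free and bound in the formula and the
solution components taken together.
\end{abstract}

\section{Introduction}

To solve a Boolean equation is to find formulas that, put in place of certain
unknowns, make a given formula valid. The classical theory has two main
tools. The \emph{method of successive eliminations} treats one unknown at a
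time. \emph{Reproductive solutions}, studied by Schröder \cite{schroeder} and
Löwenheim \cite{loewenheim}, describe all solutions by expressions with
parameters that return any solution inserted for these parameters. Accounts
in terms of Boolean algebra and of unification are given in
\cite{rudeanu,martin}. Methods that construct solutions for certain
first-order inputs can be found in \cite{ehw,ahs}.

Wernhard \cite{wernhard} develops both tools for formulas with first- and
second-order quantifiers and for unknowns of any arity. His results are
stated as a series of propositions. We take as his main theorem the four that
concern the general problem with $n$ unknowns: (i)~the reduction to unary
problems, (ii)~the criterion for the existence of a solution, (iii)~the
\emph{rigorous solution}, which turns a particular solution into a
reproductive one, and (iv)~the composition of unary reproductive solutions.
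We prove (i) and (iii) as published. Statements (ii) and (iv) cannot be
proved in that form, since both have counterexamples. We prove (ii) for
classes that permit removing a leading existential predicate quantifier,
which includes all classes offered as instances in \cite{wernhard}. We prove
(iv) under the usual convention that free and bound symbols are kept apart.

Our proof fixes an interpretation and considers the set $S$ of values of the
unknowns that satisfy the formula. Substituting for the parameters then
amounts to changing their values. A reproductive solution sends the parameter
values into $S$ and leaves them fixed if they are already there. Once this is
established, (iii) follows from a distinction of two cases, and (iv) from
comparing two tuples from left to right. This replaces the subformula
distribution lemma of \cite{wernhard}, the two inductions based on it, and
the auxiliary results on parametric and general solutions. For (ii), a
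different induction measure replaces a separate lemma with a four-part
invariant. The original proof of (i) is already short, and we obtain (i) from
two observations that (iv) needs anyway. The only background fact used is the
substitution lemma of predicate logic.

The ingredients have precedents. In algebra, reproductive solutions are
defined as maps onto the solution set that fix its members \cite{rudeanu}.
Löwenheim's construction is treated as a case distinction by Burris
\cite{burris} for discriminator varieties and by Sofronie-Stokkermans
\cite{sofronie} for parametric constraints. Our pointwise condition is a
semantic form of Ghilardi's \emph{projective unifiers} \cite{ghilardi}, which
Dzik and Wojtylak \cite{dw} extended to predicate logics. We derive it from
reproductivity by adapting the argument through which such unifiers make
admissible rules with unifiable premises derivable \cite{dzik}. The recursion
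in (ii) is Boole's. What we add is the resulting proof for Wernhard's
setting, for which we know of no earlier proof besides his, and the two
corrections.

Section~\ref{sec-prelim} fixes the definitions and Sect.~\ref{sec-theorem}
states the theorem. The pointwise view is set up in Sect.~\ref{sec-pointwise}
and applied in Sect.~\ref{sec-proof}. Section~\ref{sec-counter} gives the
counterexamples, and Sect.~\ref{sec-conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec-prelim}

The notions in this section are those of \cite{wernhard}.

\subsection{Formulas and Substitution}

Formulas belong to first-order logic with equality and quantifiers upon
predicates, under the standard semantics. We write $\models F$ for validity
and $\equiv$ for equivalence. Bold letters denote finite sequences, to which
notions for formulas apply member by member. A formula is \emph{clean} if no
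symbol that is free in it is also bound in it. Its \emph{clean variant} is
obtained by renaming the bound symbols to fresh ones.

The individual symbols in $\XX=\{x_1,x_2,\ldots\}$ mark argument positions.
Let $\pp=p_1\ldots p_n$ be distinct predicates and let $\Gs=G_1\ldots G_n$ be
formulas. If $F$ is written $F[\pp]$, then $F[\Gs]$ results from $F$ by
replacing each atom $p_i(s_1\ldots s_k)$ whose predicate occurs free with
$G_i(s_1\ldots s_k)$, that is, $G_i$ with each $s_j$ put for the free
occurrences of $x_j$. As usual in $\beta$-conversion, bound symbols of $G_i$
that would capture a symbol of some $s_j$ are first renamed. We do this by a
fixed rule, with symbols reserved for bound use.

The sequence $\Gs$ is \emph{substitutible} for $\pp$ in $F$, written
$\SUB(\Gs,\pp,F)$, if for each $i$ no free symbol of $G_i$
\begin{itemize}
\item is bound by a quantifier of $F$ that has a free occurrence of $p_i$ in
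  its scope,
\item is a member of $\pp$, or
\item is an $x_j$ with $j$ greater than the arity of $p_i$.
\end{itemize}
Note that this is a condition on each free symbol of $G_i$ separately. Where
a formula is expected, a $k$-ary predicate $t$ stands for the atom
$t(x_1\ldots x_k)$.

\subsection{Particular and Reproductive Solutions}

\begin{definition}[Solution]
A \emph{solution problem} $F[\pp]$ consists of a formula $F$ and distinct
predicates $\pp$, the \emph{unknowns}. A \emph{solution} is a sequence $\Gs$
with $\SUB(\Gs,\pp,F)$ and $\models F[\Gs]$.
\end{definition}

\begin{definition}[SOL-Witnessed Class]
A formula class $\FC$ is \emph{SOL-witnessed} for a predicate class $\PC$ if,
whenever $F\in\FC$, $p\in\PC$ and $\models\exists p\,F$, the unary problem
$F[p]$ has a solution $G$ with $F[G]\in\FC$.
\end{definition}

\begin{definition}[Reproductive Solution]
\emph{Parameters} for $F[\pp]$ are distinct predicates $\tp=t_1\ldots t_n$,
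neither in $\pp$ nor free in $F$, where $t_i$ has the arity of $p_i$. Let
$\Gs=\Gs[\tp]$ be a sequence of clean formulas with $\SUB(\Gs,\pp,F)$. Call
$\Hs$ \emph{admissible} if $\SUB(\Hs,\tp,\Gs)$ and $\SUB(\Hs,\pp,F)$. Then
$\Gs$ is a \emph{reproductive solution} of $F[\pp]{:}\tp$ if for all
admissible $\Hs$:
\begin{description}
\item[(R1)] If $\Hs\equiv\Gs[\Ts]$ for some $\Ts$ with $\SUB(\Ts,\tp,\Gs)$
  and $\SUB(\Gs[\Ts],\pp,F)$, then $\Hs$ is a solution of $F[\pp]$.
\item[(R2)] If $\Hs$ is a solution of $F[\pp]$, then $\Hs\equiv\Gs[\Hs]$.
\end{description}
\end{definition}

\section{The Main Theorem}
\label{sec-theorem}

\begin{theorem}[Successive Eliminations and Reproductive Solutions]
\label{thm}
Let $F[\pp]$ be a solution problem with $n\geq 1$ unknowns, and let $\tp$ be
parameters for it. For a sequence $\Gs=G_1\ldots G_n$ of formulas put
\[F_i \;=\; \exists p_{i+1}\ldots\exists p_n\,
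  F[G_1\ldots G_{i-1}\,p_i\ldots p_n] \qquad (1\leq i\leq n),\]
where only $p_1,\ldots,p_{i-1}$ are replaced.
\begin{description}
\item[(i) Reduction.] $\Gs$ is a solution of $F[\pp]$ if and only if no
  unknown is free in $\Gs$ and each $G_i$ is a solution of $F_i[p_i]$.

\item[(ii) Existence.] Let $\FC$ be SOL-witnessed for $\PC$, and suppose that
  \[A\in\FC \text{ iff } \exists p\,A\in\FC,
    \quad\text{for all formulas } A \text{ and all } p\in\PC.
    \tag{$*$}\]
  Let $F\in\FC$ and let all unknowns be in $\PC$. Then
  $\models\exists\pp\,F$ if and only if $F[\pp]$ has a solution $\Gs$ with
  $F[\Gs]\in\FC$.

\item[(iii) Rigorous solution.] Suppose that no member of $\XX$ is free in
  $F$, and that $\tp$ and the sequence of $n$ copies of $F[\tp]$ are both
  substitutible for $\pp$ in $F$. If $\Gs$ is a solution of $F[\pp]$, then
  the clean variants $R_i$ of
  \[(G_i\land\lnot F[\tp])\lor(t_i\land F[\tp])\]
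  form a reproductive solution $\Rs$ of $F[\pp]{:}\tp$.

\item[(iv) Composition.] Suppose that each $G_i$ is a reproductive solution
  of $F_i[p_i]{:}t_i$ in which no unknown and none of $t_{i+1},\ldots,t_n$ is
  free, and that
  \[F\land G_1\land\ldots\land G_n \text{ is clean.} \tag{$**$}\]
  Then $\Gs$ is a reproductive solution of $F[\pp]{:}\tp$.
\end{description}
\end{theorem}

The four parts correspond to Sects.~4.1, 5.1, 6.2 and~6.4 of \cite{wernhard}.
The only differences are $(*)$ and $(**)$. There, the step from
$\exists p\,A\in\FC$ to $A\in\FC$ is required only if $p$ is not free in $A$,
and cleanness is required only of each $G_i$ on its own.
Section~\ref{sec-counter} shows that these weaker requirements do not
suffice.

\section{Solutions Viewed in a Single Interpretation}
\label{sec-pointwise}

\subsection{Substitution as Change of Values}

An \emph{interpretation} $I$ gives a nonempty domain and values to all
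symbols outside $\XX$. We write $I\models F$ if $F$ is true in $I$ under
every assignment to $\XX$. A formula $G$ that is to replace a $k$-ary
predicate defines the relation $G^I$ of those values of $x_1\ldots x_k$ that
make it true in $I$. Two such formulas are equivalent if and only if they
define the same relation in every $I$. By $I[\pp:=\rr]$ we denote $I$ with
the values of $\pp$ changed to the relations $\rr$.

The \emph{substitution lemma} says: if $\SUB(\Gs,\pp,F)$, then under every
assignment to $\XX$ the formula $F[\Gs]$ has the same truth value in $I$ as
$F$ has in $I[\pp:=\Gs^I]$. It follows by induction on $F$. For an atom with
predicate $p_i$ it is the definition of $G_i^I$. A quantifier above a free
occurrence of $p_i$ binds no free symbol of $G_i$, and so leaves $G_i^I$
unchanged.

For a solution problem $F[\pp]$ let
\[S_I \;=\; \{\rr \mid I[\pp:=\rr]\models F\}.\]
If $\SUB(\Gs,\pp,F)$ and $\SUB(\Ts,\tp,\Gs)$, the substitution lemma gives
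\begin{gather}
\Gs \text{ is a solution iff } \Gs^I\in S_I \text{ for all } I,
\label{eq-sol}\\
\Gs[\Ts]^I=\Gs^{I[\tp:=\Ts^I]}.
\label{eq-inst}
\end{gather}

\subsection{Selection Between Two Candidates}

Let $\SUB(\As,\pp,F)$ and let $\Bs$ be a solution. Let $C$ be $F[\As]$ with
its free members of $\XX$, if any, universally quantified. Define
$\sel(\As,\Bs)$ as the sequence with the members
$(B_i\land\lnot C)\lor(A_i\land C)$. Since $C$ is true in $I$ exactly if
$\As^I\in S_I$,
\begin{equation}
\label{eq-sel}
\sel(\As,\Bs)^I=
\begin{cases}
\As^I & \text{if } \As^I\in S_I,\\
\Bs^I & \text{otherwise.}
\end{cases}
\end{equation}
In both cases the value lies in $S_I$.

\subsection{A Pointwise Test for Reproductive Solutions}

\begin{lemma}[Pointwise Test]
\label{lem}
Let $\tp$ be parameters for $F[\pp]$, and let $\Gs$ be a sequence of clean
formulas with $\SUB(\Gs,\pp,F)$. Then $\Gs$ is a reproductive solution if,
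for all $\Ts$ with $\SUB(\Ts,\tp,\Gs)$ and all $I$ with $\tp^I=\Ts^I$:
\begin{description}
\item[(P1)] If $\SUB(\Gs[\Ts],\pp,F)$, then $\Gs^I\in S_I$.
\item[(P2)] If $\SUB(\Ts,\pp,F)$ and $\tp^I\in S_I$, then $\Gs^I=\tp^I$.
\end{description}
Conversely, a reproductive solution $G$ of a unary problem $F[p]{:}t$
satisfies (P1) and (P2), provided that $F\land G$ is clean.
\end{lemma}

\begin{proof}
Given $\Ts$ with $\SUB(\Ts,\tp,\Gs)$ and an arbitrary $I$, put
$J=I[\tp:=\Ts^I]$. No parameter is free in $F$ or $\Ts$, so $S_J=S_I$ and
$\tp^J=\Ts^J=\Ts^I$. By (\ref{eq-inst}), $\Gs^J=\Gs[\Ts]^I$. Thus (P1) at $J$
concludes $\Gs[\Ts]^I\in S_I$, which by (\ref{eq-sol}) gives (R1). If $\Ts$
is a solution, then (P2) at $J$ concludes $\Gs[\Ts]^I=\Ts^I$, which gives
(R2).

For the converse let $\SUB(T,t,G)$ and $t^I=T^I$. Assume $\SUB(G[T],p,F)$.
The free symbols of $G[T]$ differ from $t$ and are free in $T$ or in the
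clean formula $G$. Hence $G[T]$ is admissible, and by (R1) it is a solution.
So $G^I=G[T]^I\in S_I$, which is (P1). The same argument shows that $G[\bot]$
is an admissible solution.

For (P2) assume that $T$ is admissible and $t^I\in S_I$. Put
$H=\sel(T,G[\bot])$. A free symbol of $H$ is either free in one of the
admissible formulas $T$ and $G[\bot]$, or it is a free symbol of $F$ outside
$\XX\cup\{p,t\}$. In the latter case it is bound in neither $F$ nor $G$,
because $F\land G$ is clean. Hence $H$ is admissible. By (\ref{eq-sel}) it is
a solution with $H^I=t^I$. Now (\ref{eq-inst}) and (R2) give
$G^I=G[H]^I=H^I=t^I$. \qed
\end{proof}

\section{Proof of the Main Theorem}
\label{sec-proof}

\subsection{Reduction to Unary Problems}

Write $S^i_I$ for the set $S_I$ of the unary problem $F_i[p_i]$. We make two
observations.
\begin{description}
\item[(O1)] If no unknown is free in $\Hs=H_1\ldots H_n$, then
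  $\SUB(\Hs,\pp,F)$ holds if and only if $\SUB(H_i,p_i,F_i)$ holds for all
  $i$.
\item[(O2)] If $\SUB(\Gs,\pp,F)$ and $\rr\in S_I$ agrees with $\Gs^I$ before
  position $i$, then $r_i\in S^i_I$.
\end{description}
For (O1), the quantifiers above a free occurrence of $p_i$ in $F_i$ are those
above it in $F$, together with quantifiers upon unknowns. For (O2), use the
substitution lemma and take $r_{i+1},\ldots,r_n$ as values for the prefix of
$F_i$.

\begin{proof}[Theorem~\ref{thm}.i]
Both sides imply that no unknown is free in $\Gs$, so their substitutibility
conditions agree by (O1). From left to right, apply (O2) to $\rr=\Gs^I$. From
right to left, $F_n[G_n]$ is $F[\Gs]$. \qed
\end{proof}

\subsection{Existence of Solutions}

\begin{proof}[Theorem~\ref{thm}.ii]
If $\Gs$ is a solution, then $\Gs^I$ witnesses $\exists\pp\,F$ in every $I$.
For the converse we keep $\pp$ fixed and use induction on the number of
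unknowns that are free in $F$. If there are none, take $\bot\ldots\bot$.

Otherwise let $p_i$ be free in $F$ and let $\qq$ list all other unknowns.
Since $\exists\qq\,F\in\FC$ and $\models\exists p_i\exists\qq\,F$, the problem
$(\exists\qq\,F)[p_i]$ has a solution $A$ with $\exists\qq\,F'\in\FC$, where
$F'$ is $F$ with $A$ for $p_i$. As $p_i$ occurs in the scope of $\exists\qq$,
no unknown is free in $A$. Thus $F'$ has fewer free unknowns than $F$.
Moreover $\models\exists\pp\,F'$, and $F'\in\FC$ by $(*)$. By induction,
$F'[\pp]$ has a solution $\Gs'$ with $F'[\Gs']\in\FC$. Replace its $i$th
member with $A$. The resulting $\Gs$ is substitutible in $F$, because the
members of $\qq$ occur under the same quantifiers in $F$ as in $F'$, and
$F[\Gs]=F'[\Gs']$. \qed
\end{proof}

\subsection{The Rigorous Solution}

\begin{proof}[Theorem~\ref{thm}.iii]
Each $R_i$ is clean, and its free symbols come from $G_i$, the atom $t_i$ and
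$F[\tp]$. So $\SUB(\Rs,\pp,F)$ holds by the assumptions. Since
$\Rs\equiv\sel(\tp,\Gs)$, equation (\ref{eq-sel}) gives (P1) and (P2), and
Lemma~\ref{lem} applies. \qed
\end{proof}

\subsection{Composition of Unary Reproductive Solutions}

\begin{proof}[Theorem~\ref{thm}.iv]
The $G_i$ are clean, and $\SUB(\Gs,\pp,F)$ holds by (O1). Each $F_i\land G_i$
is clean, by $(**)$ and because no unknown is free in $\Gs$. By
Lemma~\ref{lem}, each $G_i$ therefore satisfies (P1) and (P2) for
$F_i[p_i]{:}t_i$, and it suffices to verify these conditions for $\Gs$. Let
$\SUB(\Ts,\tp,\Gs)$ and $\tp^I=\Ts^I$.

(P1) Assume $\SUB(\Gs[\Ts],\pp,F)$. Replacing just $t_n$ with $T_n$ in $G_n$
gives a formula whose free symbols are free in $G_n$ or in $G_n[\Ts]$. By
(O1) it is substitutible for $p_n$ in $F_n$. So (P1) for $G_n$ gives
$G_n^I\in S^n_I$, that is, $\Gs^I\in S_I$.

(P2) Assume $\SUB(\Ts,\pp,F)$ and $\tp^I\in S_I$. By (O1),
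$\SUB(T_i,p_i,F_i)$ for all $i$. If $\tp^I$ and $\Gs^I$ agree before position
$i$, then $t_i^I\in S^i_I$ by (O2), and so $G_i^I=t_i^I$ by (P2) for $G_i$.
Hence they agree at all positions. \qed
\end{proof}

\section{Counterexamples to the Unamended Statements}
\label{sec-counter}

The proof above does not depend on this section. The first example shows that
(ii) fails if only void quantifiers may be removed. It fails even for a class
that is closed under equivalence, and even without the demand
$F[\Gs]\in\FC$.

\begin{example}[Removing Void Quantifiers Is Not Enough]
For binary $p$, let $L[p]$ and $E[p]$ be first-order sentences saying that
$p$ is a strict linear order of the domain and that $p$ is empty,
respectively. Put $D[p]=L[p]\lor E[p]$ and
\[F=(L[p_1]\land E[p_2])\lor(E[p_1]\land L[p_2]).\]
Every set can be linearly ordered, so
\[\exists p_2\,F\equiv D[p_1],\qquad \exists p_1\,F\equiv D[p_2],\qquad
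  \exists p_j\,D[p_j]\equiv\top.\]
Let $\FC$ consist of all formulas equivalent to one of $F$, $D[p_1]$,
$D[p_2]$ and $\top$. This class is closed under adding existential predicate
quantifiers and under removing void ones. Neither $F$ nor $D[p_j]$ is valid.
Thus, for $A\in\FC$, the formula $\exists p\,A$ is valid only if
$A\equiv\top$, or if $p=p_j$ and $A\equiv D[p_j]$ for some $j$. In both cases
putting $\bot$ for $p$ gives a valid formula, which lies in $\FC$. So $\FC$
is SOL-witnessed for the class of all predicates, and it meets the hypotheses
of \cite[Sect.~5.1]{wernhard}.

Although $\models\exists p_1\exists p_2\,F$, the problem $F[p_1p_2]$ has no
solution. Let $I$ have the domain $\{0,1,2\}$, let all individual symbols and
functions take the value $0$, and let all predicates be empty. Exchanging $1$
and $2$ is an automorphism of $I$, so it preserves every relation $G^I$. It
preserves no linear order, whereas each pair in $S_I$ contains one.
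\end{example}

The induction step in \cite{wernhard} assumes that a formula with the prefix
$\exists p_{i+1}\ldots\exists p_n$ is in $\FC$, and then applies the witness
property to a formula without $\exists p_{i+1}$. This is where it needs
$(*)$. If formula classes are understood to be closed under subformulas, as
the instances named there are, then (ii) coincides with the published
statement.

\begin{example}[Cleanness of Each Component Is Not Enough]
Let all predicates be nullary, and let
\[F=(p_2\rightarrow p_1),\qquad G_1=t_1,\qquad
  G_2=\forall t_1\,(t_1\land t_2).\]
Each of these formulas is clean, but $(**)$ fails. Since $F_1$ is valid,
$G_1$ is a reproductive solution of $F_1[p_1]{:}t_1$. A formula that is
admissible for $G_2$ has no free $t_1$, so it solves
$F_2=(p_2\rightarrow t_1)$ exactly if it is equivalent to $\bot$. All
instances of $G_2$ are equivalent to $\bot$. Hence $G_2$ is a reproductive
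solution of $F_2[p_2]{:}t_2$. However, $\top\top$ is an admissible solution
of $F[p_1p_2]$, and $\Gs[\top\top]\equiv\top\bot$, which violates (R2).
\end{example}

The proof in \cite[Sect.~6.4]{wernhard} substitutes for
$t_1,\ldots,t_{i-1}$ in both the premise and the conclusion of (R2) for
$G_i$. That step needs an argument, since the premise may become valid only
through the substitution. In our proof the converse direction of
Lemma~\ref{lem} takes its place.

\section{Conclusion}
\label{sec-conclusion}

Both results on reproductive solutions come from the case
distinction~(\ref{eq-sel}). Applied to the parameters, it is the rigorous
solution. Applied to a candidate that is correct in one interpretation, it
yields a solution with the same value there. If free and bound symbols are
kept apart, a unary reproductive solution must therefore return that value,
and this is why such solutions compose. The argument does not solve the unary
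problems themselves. That task depends on the formula class and calls for
witness constructions such as those of \cite{ehw,ahs}.

\end{document}
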